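# Lower Bounds on Solver Calls for Proportional Fairness in Bi-Objective Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportional fairness (PF) is a standard way to balance the efficiency of a system against the interests of its users. For bi-objective combinatorial maximization with objective values in $\{1,\dots,U\}$, Nguyen, Baiou, Nguyen and Vo find the PF solution, or show that there is none, with $O(\log U)$ calls to a single-objective solver. Each call adds at most two inequalities to the model.

We study how far this can be improved by algorithms that access the feasible set only by maximizing functions of the two objective values. Suppose that a call may add any mixed-binary linear model with at most $s\ge2$ inequalities in the objective values and auxiliary variables. We prove that $\Theta(1+(\log U)/s)$ calls are necessary and sufficient, even with randomization and arbitrary real coefficients. With any number of general integer variables, $\Omega(\log U/(s\log s))$ calls remain necessary. Hence the logarithmic bound is optimal for every fixed $s$.

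Finally, we show that relaxing fairness makes the problem exponentially harder. For every fixed $\lambda>1$, finding a solution that is PF within a factor $\lambda$, when one exists, takes $\Theta(U^{2/3})$ calls. This lower bound holds even if a call may maximize an arbitrary function of the objective values.

**Keywords:** Bi-Objective Combinatorial Optimization · Proportional Fairness · Scalarization · Oracle Complexity · Mixed-Integer Formulations

## 1 Introduction

Proportional fairness (PF) asks for an outcome from which no feasible change has a positive sum of relative gains. It is widely used to share rates in communication networks [2]. On a convex set of utilities it coincides with the Nash bargaining solution [3]. On a finite set, a PF solution may fail to exist.

Nguyen, Baiou, Nguyen and Vo [1] studied the finite case for *Max-Max Bi-Objective Combinatorial Optimization* (Max-Max BOCO), where two positive objectives $P,Q$ are maximized. Their binary search avoids the nonlinear product $PQ$. It calls a solver on the problems $\mathcal F(\alpha)$ and $\mathcal G(\alpha)$ of maximizing $P+\alpha Q$ and $P+\alpha Q-|P-\alpha Q|$, respectively. For integer values up to $U$, it makes $O(\log U)$ calls. As future work, they propose to improve and assess this complexity, and to obtain a near-PF solution quickly when no PF solution exists.

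This paper addresses both proposals. A lower bound for $\mathcal F$ and $\mathcal G$ alone would leave the first one largely unanswered, since a mixed-integer solver accepts many other models. It can restrict $(P,Q)$ to a polygon, impose disjunctions or congruences, or maximize a piecewise linear function with exponentially many pieces. We therefore allow every mixed-integer linear model on the objective values, and measure it by its numbers of inequalities and integer variables.

Several earlier results are related. Saghand and Charkhgard [4] maximize products of objectives through sequences of integer linear programs. Daskalakis, Diakonikolas and Yannakakis [5] bound from below the number of weighted sums needed to approximate a convex Pareto curve. Ben-Tal and Nemirovski [6] show that one linear program needs $\Theta(\log(1/\varepsilon))$ inequalities to approximate a disc. Lower bounds for a single mixed-integer formulation appear in [7,8]. These bounds do not cover an adaptive sequence of mixed-integer models, and we know of no published lower bound on the number of calls for the PF solution.

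We first prove that every algorithm of this kind must spend $\Omega(\log U)$ in total, where a mixed-binary call with $s$ inequalities costs $1+s$ and general integer variables carry an extra charge (Theorem 1). For mixed-binary calls, we match this bound at every size $s\ge2$ (Theorem 2). Then we show that near-PF solutions with a fixed factor $\lambda>1$ need $\Theta(U^{2/3})$ calls, however large the models are (Theorem 3).

The first lower bound builds on two known ideas: nested hard instances, as in Nemirovski and Yudin [9], and the reflections used by Hayes and Larman [10] and by Cook et al. [11] to count vertices of integer hulls. Those counts depend on the size of the coefficients. Our counting lemma does not, and it allows each point to be compared with a different threshold, as adaptivity requires. The matching algorithm uses the folding construction of [6]; see also [12,13].

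Section 2 defines the model and proves the counting lemma. Section 3 treats the PF solution and Section 4 treats near-PF solutions. Section 5 concludes, and two auxiliary proofs are given in the Appendix.

## 2 Scalarizations for Max-Max BOCO

Logarithms are in base 2, and $[U]=\{1,\dots,U\}$. An instance is the nonempty set $\mathcal S\subseteq[U]^2$ of objective values of the feasible solutions. For positive points $u=(P,Q)$ and $u'=(P',Q')$, let
$$r(u,u')=\frac12\Big(\frac{P'}{P}+\frac{Q'}{Q}\Big).$$
A solution $u\in\mathcal S$ is *$\lambda$-PF* if $r(u,u')\le\lambda$ for all $u'\in\mathcal S$. This is the usual relaxation (see, e.g., [14]), and $\lambda=1$ defines the PF solution. In particular, $(P,Q)\in\mathcal S$ is PF if and only if it is optimal for $\mathcal F(P/Q)$ [1, Theorem 1].

A *scalarization* is any function $\varphi:[U]^2\to\mathbb R\cup\{-\infty\}$. A *call* returns the lexicographically largest maximizer of $\varphi$ on $\mathcal S$, or reports that $\varphi=-\infty$ on $\mathcal S$. An algorithm knows $U$ and learns about $\mathcal S$ only through calls. Its other computations are free. A randomized algorithm must be correct with probability at least $2/3$ on every instance.

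A scalarization is *linear of type $(s,k)$* if
$$\varphi(u)=\max\{c^\top\xi:\ \xi=(u,y,z),\ A\xi\le f,\ B\xi=f',\ y\text{ real},\ z\text{ integer}\},\tag{1}$$
where $A$ has $s$ rows and all but $k$ of the integer variables are binary. The two bounds of each binary variable count among the $s$ rows. We assume that, for each $u\in[U]^2$, the maximum is attained or the system is infeasible, in which case $\varphi(u)=-\infty$.

The coefficients in (1) are arbitrary reals. Equations, continuous variables and the constraints of the original problem are not counted. For example, $\mathcal F(\alpha)$ has type $(0,0)$ and $\mathcal G(\alpha)$ has type $(2,0)$.

Adding $\varepsilon P+\varepsilon^2Q$ to the objective, for a small $\varepsilon>0$, changes neither the type nor the answer. We may therefore assume that the finite values of $\varphi$ are distinct.

In the rest of this section, $\varphi$ is linear of type $(s,k)$ and $n=\min\{s,k+3\}$. We first describe when solutions of (1) can be combined.

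**Lemma 1.** *The points where $\varphi$ is finite can be partitioned into at most $2^s(s+1)^n$ classes, each carrying nonnegative functions $\theta_1,\dots,\theta_n$ with the following property. Let $u=\sum_jc_ju_j\in[U]^2$, where the $u_j$ belong to one class and the $c_j$ are integers with sum 1. If $\sum_jc_j\theta_i(u_j)\ge0$ for all $i$, then $\varphi(u)\ge\sum_jc_j\varphi(u_j)$.*

*Proof.* See Appendix. □

For a parallelogram $R$, let $R^+=R+(R-R)$ be its dilation by 3 about its center. Two nonempty sets $C_1,C_2\subseteq[U]^2$ form a *reflecting pair* if there are parallelograms $R_1\supseteq C_1$ and $R_2\supseteq C_2$ with the following property. For $\{i,j\}=\{1,2\}$, every integer point $u$ of
$$2R_i-R_j^+=\{2a-b:\ a\in R_i,\ b\in R_j^+\}$$
lies in $[U]^2$ and satisfies $\varphi(u)<\min_{C_i}\varphi$.

The next lemma says that a small model cannot prefer many points to all such reflections.

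**Lemma 2.** *Let $\varphi$ be finite on $W\subseteq[U]^2$, and let $\beta\ge1$. Suppose that every $W'\subseteq W$ with $|W'|\ge2$ contains a reflecting pair with $|C_1|,|C_2|\ge|W'|/\beta$. Then*
$$|W|\le2^s\big(\beta(s+1)^7\big)^n.$$

*Proof.* Let $W_0$ be the part of $W$ in one class of Lemma 1, and put $N=n+1\le s+1$. It suffices to prove that $|W_0|\le(\beta N^6)^n$.

Call an index $i$ *settled* on a set if $\max\theta_i\le(1+1/N)\min\theta_i$ on that set. A settled index stays settled on subsets. We claim that every $W'\subseteq W_0$ with $|W'|\ge2$ has a subset of size at least $|W'|/(\beta N^6)$ on which a new index is settled. If $|W_0|>(\beta N^6)^n$, the claim could be applied $n+1$ times, which is impossible.

To prove the claim, take the reflecting pair in $W'$ given by the hypothesis. Let $l_i$ and $h_i$ be the minimum and maximum of $\varphi$ on $C_i$. By symmetry, assume that
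$$2h_1-l_1\ge2h_2-l_2.\tag{2}$$
Choose $a\in C_1$ with $\varphi(a)=h_1$. Cut $R_2$ into $N^2$ translates of $\frac1NR_2$, and cut $[l_2,h_2]$ into $N$ equal intervals. Some $C\subseteq C_2$ with $|C|\ge|C_2|/N^3$ lies in one translate and has its $\varphi$-values in one interval. For each $j\le n$, let $b_j$ maximize $\theta_j$ on $C$.

For any $b\in C$, consider the integer point
$$u=2a-b+\sum_{j=1}^n(b_j-b).$$
Since $b-\sum_j(b_j-b)\in R_2^+$, we have $u\in[U]^2$ and $\varphi(u)<l_1$. On the other hand, (2) gives
$$2\varphi(a)-\varphi(b)+\sum_j\big(\varphi(b_j)-\varphi(b)\big)\ge2h_1-h_2-(h_2-l_2)\ge l_1.$$
By Lemma 1, some index $i$ must therefore satisfy
$$2\theta_i(a)+\sum_j\theta_i(b_j)<N\theta_i(b).\tag{3}$$
The left side is at least $(N+1)\min_{W'}\theta_i$, so $i$ is not settled on $W'$. Moreover, (3) implies $\theta_i(b)\in(M_i/N,M_i]$, where $M_i=\theta_i(b_i)$.

One index $i$ serves at least $|C|/N$ points $b$. Cut $(M_i/N,M_i]$ into $N^2$ equal intervals. One of them contains the $\theta_i$-values of at least $|C|/N^3\ge|W'|/(\beta N^6)$ points. Its length is at most $M_i/N^2$, so $i$ is settled on these points. □

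## 3 Number of calls for determining the PF solution

### 3.1 Instance construction

We hide the PF solution near the hyperbola $PQ=H^2$, where $H=U/2$. Its position is encoded by a path in a binary tree. Each node of the path contributes a region of decoy solutions, which contains the reflections used in Lemma 2.

For $x>0$, define two affine functions of $u=(P,Q)$:
$$X_x(u)=\frac{Px-H}{H},\qquad Y_x(u)=\frac{Px^2-2Hx+Q}{H}.$$
Both vanish at $(H/x,Hx)$, and $Y_x=0$ is the tangent to the hyperbola there. With $p=P/H$, we have
$$X_{x+d}=X_x+pd,\qquad Y_{x+d}=Y_x+2dX_x+pd^2.\tag{4}$$

Let $h=\lfloor\frac1{12}\log(U/6)\rfloor-2$, and assume that $h\ge1$. Take a complete binary tree of depth $h+1$. A node $v$ of depth $i$ has *scale* $\ell_v=64^{-i-1}$, so every leaf satisfies $\ell_v^2\ge3/H$.

The root has *position* 1. The two children of a node $w$ have positions $x_w\pm10\ell$, where $\ell$ is their scale. Thus every descendant of $v$ has its position within $\ell_v/6$ of $x_v$, and all positions lie in $[0.99,1.01]$. Define the parallelograms
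$$R_v=\{|X_{x_v}|\le\ell_v,\ |Y_{x_v}|\le\ell_v^2\},$$
$$D_v=\{|X_{x_v}|\le30\ell_v,\ -600\ell_v^2\le Y_{x_v}\le-200\ell_v^2\},$$
where $D_v$ is used only for nodes other than the root. Note that $R_{\rm root}\subseteq[0.9H,1.1H]^2\subseteq[1,U]^2$.

**Lemma 3.** *Let $v$ have parent $w$ and sibling $v'$. Then:*

1. *$R_v\cup D_v\subseteq R_w$.*
2. *$R_v\cap R_{v'}=\emptyset$ and $2R_v-R_{v'}^+\subseteq D_v$.*
3. *$Y_x<0$ on $D_v$ whenever $|x-x_v|\le2\ell_v$.*

*Proof.* Put $\ell=\ell_v\le64^{-2}$. The bounds on $X$ give $0.9\le p\le1.1$ on $R_v\cup D_v\cup R_{v'}^+$. We apply (4) in each case.

1. With $|d|=10\ell$, points of $R_v\cup D_v$ satisfy $|X_{x_w}|\le41\ell\le\ell_w$ and $|Y_{x_w}|\le1310\ell^2\le\ell_w^2$.
2. With $|d|=20\ell$, points of $R_{v'}^+$ satisfy $|X_{x_v}|\le25\ell$ and $237\ell^2\le Y_{x_v}\le563\ell^2$. Hence they are outside $R_v$. Moreover, points of $2R_v-R_{v'}^+$ satisfy $|X_{x_v}|\le27\ell$ and $-565\ell^2\le Y_{x_v}\le-235\ell^2$.
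3. With $|d|\le2\ell$, points of $D_v$ satisfy $Y_x\le(-200+120+4.4)\ell^2<0$. □

Let $\mathcal D(v)$ be the set of integer points in the regions $D_w$, where $w$ ranges over the non-root nodes of the path from the root to $v$, including $v$. For a leaf $w$, let
$$a_w=(\lceil H/x_w\rceil,\lceil Hx_w\rceil).$$
Since $\ell_w^2\ge3/H$, we have $a_w\in R_w$. For a node $v$ of depth $h$ with children $v0$ and $v1$, define
$$\mathcal S_v^{\rm yes}=\mathcal D(v)\cup\{a_{v0}\},\qquad\mathcal S_v^{\rm no}=\mathcal D(v)\cup\{a_{v0},a_{v1}\}.$$

**Lemma 4.** *The only PF solution of $\mathcal S_v^{\rm yes}$ is $a_{v0}$, and $\mathcal S_v^{\rm no}$ has no PF solution.*

*Proof.* Let $w$ be a child of $v$, write $a_w=(P,Q)$, and put $x=\sqrt{Q/P}$. Then $PQ\ge H^2$ and $|x-x_w|\le1/H\le\ell_w$. By Lemma 3(3), every $u'=(P',Q')\in\mathcal D(v)$ satisfies
$$P'x+Q'/x<2H\le2\sqrt{PQ},$$
that is, $r(a_w,u')<1$. Since $r(a_w,u')\,r(u',a_w)\ge1$, we also have $r(u',a_w)>1$. Thus $a_{v0}$ is PF in $\mathcal S_v^{\rm yes}$, and no decoy is PF in either instance.

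If $w'$ is the sibling of $w$, then
$$r(a_w,a_{w'})\ge\frac{x_w/x_{w'}+x_{w'}/x_w}{2(1+2/H)}\ge\frac{1+100\ell_w^2}{1+2/H}>1.$$
Hence neither $a_{v0}$ nor $a_{v1}$ is PF in $\mathcal S_v^{\rm no}$. □

### 3.2 Lower bound statement and proofs

Define the *weight* of a call of type $(s,k)$ by
$$\omega(s,k)=1+s+\min\{s,k\}\log(s+1).$$
For a mixed-binary call, this is $1+s$.

A node $v$ is *exposed* by $\varphi$ if $R_v$ contains an integer point whose value is finite and larger than every value of $\varphi$ on $\mathcal D(v)$. We call such a point a *witness*. The next lemma bounds how far one call can follow a random path.

**Lemma 5.** *Let $\varphi$ be linear of type $(s,k)$, and let $w$ have depth less than $h$. Descend from $w$ by uniformly random steps. Stop at the first node after $w$ that is not exposed or has depth $h$. The expected number of steps is at most $56\,\omega(s,k)$.*

*Proof.* Let $n=\min\{s,k+3\}$ and fix $j\ge1$. Choose one witness for each exposed node lying $j$ levels below $w$. By Lemma 3, these witnesses are distinct. Let $W$ be their set.

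Take $W'\subseteq W$ with $|W'|\ge2$. Walk $j$ steps down from $w$, always to a child $v$ maximizing $|W'\cap R_v|$. Only one point remains at the end. So at some step, the sibling $v'$ holds at least $(|W'|-1)/j\ge|W'|/(2j)$ points, and so does $v$.

The sets $W'\cap R_v$ and $W'\cap R_{v'}$ form a reflecting pair. Indeed, $2R_v-R_{v'}^+\subseteq D_v$, and every witness in $W'\cap R_v$ beats all integer points of $D_v$. The same holds with $v$ and $v'$ exchanged. Lemma 2 now gives
$$|W|\le2^s\big(2j(s+1)^7\big)^n\le2^{s+j/2}(s+1)^{9n}.$$
For $n\ge1$, the last inequality uses $j/(2n)\le2^{j/(2n)}$ and $4n\le(s+1)^2$. For $n=0$ it is immediate.

The descent takes more than $j$ steps with probability at most $|W|/2^j\le2^{-(j-j_0)/2}$, where $j_0=\lceil2s+18n\log(s+1)\rceil$. Its expected length is thus at most $j_0+4$. Since $n\le\min\{s,k\}+3$ and $\log(s+1)\le s$, this is at most $56\,\omega(s,k)$. □

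**Theorem 1.** *Consider a possibly randomized algorithm that uses linear scalarizations to decide whether $\mathcal S\subseteq[U]^2$ has a PF solution. On some instance, the expected total weight of its calls is at least $h/168=\Omega(\log U)$. The same holds for finding the PF solution under the promise that it exists.*

*Proof.* Choose a node $v$ of depth $h$ uniformly, and choose $\mathcal S_v^{\rm yes}$ or $\mathcal S_v^{\rm no}$ by a fair coin. Condition on the random bits of the algorithm.

For the analysis, keep a pointer on the path to $v$, initially at the root. At each call, unless the pointer is already at $v$, move it down to the first later node that is not exposed or equals $v$.

Suppose that the pointer stops at $w\ne v$. By Lemma 3(1), all solutions outside $\mathcal D(w)$ lie in $R_w$. Since $w$ is not exposed, the call returns the best point of $\mathcal D(w)$, or reports infeasibility if $\varphi=-\infty$ on $\mathcal D(w)$. The answer thus depends only on $w$ and $\varphi$.

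By induction, until the pointer reaches $v$, the whole history is determined by the path down to the pointer. Given that history, the rest of the path and the coin remain uniform. Lemma 5 therefore applies to each call. Summing over the calls and averaging over the random bits, we get
$$\pi h\le56\,\mathbb E[\text{total weight}],$$
where $\pi$ is the probability that the pointer reaches $v$.

If the algorithm stops before this happens, it is correct with conditional probability at most $1/2$. Hence $2/3\le\pi+(1-\pi)/2$, so $\pi\ge1/3$. This proves the first statement.

For the second, use only the instances $\mathcal S_v^{\rm yes}$. Until the pointer reaches $v$, at least two nodes of depth $h$ are possible and all are equally likely. Their PF solutions are distinct, so the same argument applies. □

### 3.3 A matching algorithm

Let $s\ge2$ and $m=\lfloor(s-1)/2\rfloor$. For a bounded interval $I\subseteq[0,\infty)$, let $x_1<\dots<x_{2^m}$ be the points that cut $I$ into $2^m+1$ equal parts. Define
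$$\varphi_I(P,Q)=\min_j\,(Px_j+Q/x_j).$$

**Algorithm 1** Determine the PF solution with at most $s$ inequalities per call

**Input:** $U$ and $s\ge2$.
**Output:** The PF solution, or Null if there is none.

1. Set $I=[0,U]$.
2. While $I$ has length at least $1/(2U^3)$:
   - Call $\varphi_I$ to obtain $(\hat P,\hat Q)$, and set $\hat x=\sqrt{\hat Q/\hat P}$.
   - Move the left end of $I$ to the last $x_j\le\hat x$, if there is one. Move its right end to the first $x_j>\hat x$, if there is one.
3. If $I$ contains no number $x=\sqrt{Q/P}$ with $P,Q\in[U]$, return Null. Otherwise, call $\mathcal G(1/x^2)$ for such an $x$ to obtain $(P_0,Q_0)$.
4. Call $\mathcal F(P_0/Q_0)$. Return $(P_0,Q_0)$ if it is optimal for this problem, and Null otherwise.

**Lemma 6.** *The function $\varphi_I$ is linear of type $(2m+1,0)$.*

*Proof.* Use continuous variables $t,y_1,\dots,y_m$, and put $\mu_i=(x_1+x_{2^i})/2$. Define the quadratic polynomials
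$$q_m(x)=Px^2-tx+Q,\qquad q_{i-1}(x)=q_i(x)+y_i(x-\mu_i).$$
Their coefficients are linear in the variables. Maximize $t$ subject to
$$y_i\ge0,\qquad y_i\ge-2q_i'(\mu_i)\quad(1\le i\le m),\qquad q_0(x_1)\ge0.$$
We have $q_i(2\mu_i-x)=q_i(x)-2q_i'(\mu_i)(x-\mu_i)$. Hence, for $x<\mu_i$,
$$q_{i-1}(x)\le\min\{q_i(x),\,q_i(2\mu_i-x)\},$$
with equality for the smallest feasible $y_i$. Reflection in $\mu_i$ exchanges the two halves of $x_1,\dots,x_{2^i}$. By induction, $t$ is feasible exactly when $q_m(x_j)\ge0$ for all $j$, that is, when $t\le\varphi_I(P,Q)$. □

**Theorem 2.** *For $s\ge2$, Algorithm 1 determines the PF solution with at most $5+16(\log U)/s$ calls. Consequently, with at most $s$ inequalities and $k$ general integer variables per call, the optimal worst-case number of calls, deterministic or randomized, is:*

1. *$\Theta(1+(\log U)/s)$ if $k\le s/\log(s+1)$;*
2. *$\Omega(\log U/(s\log s))$ for every $k$, and hence $\Theta(\log U)$ for fixed $s$.*

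*Proof.* Step 4 never returns a solution that is not PF. Suppose that a PF solution $u^*=(P^*,Q^*)$ exists, and let $x^*=\sqrt{Q^*/P^*}$. In Step 2, put $\psi(x)=\hat Px+\hat Q/x$. For every $j$,
$$\psi(x^*)\le2\sqrt{P^*Q^*}\le\varphi_I(u^*)\le\varphi_I(\hat P,\hat Q)\le\psi(x_j).$$
The first inequality is the PF condition, and the second is the AM–GM inequality. Since $\psi$ strictly decreases before $\hat x$ and strictly increases after it, $x^*$ stays in $I$.

Distinct numbers $\sqrt{Q/P}$ with $P,Q\in[U]$ differ by at least $1/(2U^3)$. So Step 3 calls $\mathcal G(\alpha)$ with $\alpha=P^*/Q^*$. On $\mathcal S$, its objective satisfies $2\min\{P,\alpha Q\}\le P+\alpha Q\le2P^*$, with equality throughout only at $u^*$. Thus $u^*$ is returned.

Each iteration divides the length of $I$ by $2^m+1\ge2^{s/4}$. The number of calls is therefore at most $3+4\log(2U^4)/s\le5+16(\log U)/s$. The lower bounds follow from Theorem 1 and the need for at least one call. □

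## 4 Number of calls for determining a near-PF solution

### 4.1 Instance construction

Fix $\lambda>1$. Constants in this section may depend on $\lambda$. We build many candidate solutions, each of which fails to be $\lambda$-PF because of exactly one other solution. To fit order $U^{2/3}$ such pairs in the grid, we round points almost along prescribed directions.

**Lemma 7.** *Let $N\ge2$ be an integer and $0<\eta<1$. For all $\mu\in[0,2]$ outside a set of measure at most $4\eta$, every point of $\mathbb R^2$ can be moved to an integer point by a vector $(d_1,d_2)$ with*
$$|d_2|\le N,\qquad|d_1+\mu d_2|\le\frac2{\eta N}.$$

*Proof.* See Appendix. □

**Proposition 1.** *There is $\varepsilon_0\in(0,1]$ such that, for all large $U$ and all $0\le\varepsilon\le\varepsilon_0$, there are points $a_1,\dots,a_M,b_1,\dots,b_M\in[U]^2$ with $M=\Omega(\min\{U^{2/3},\varepsilon^{-1/2}\})$ satisfying:*

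1. *$r(a_i,a_j)\le\lambda$ and $r(b_i,a_j)>\lambda+\varepsilon$ for all $i,j$;*
2. *$r(a_i,b_i)>\lambda+\varepsilon$ for all $i$, and $r(a_i,b_j)\le\lambda$ for $i\ne j$.*

Here $\varepsilon^{-1/2}=\infty$ when $\varepsilon=0$.

*Proof.* Let $\kappa=1/(8\lambda)$ and $E(t)=2\lambda-2\kappa t+t^2$. For $t$ near 0, define
$$a(t)=\frac{E(t)}{2\lambda}\Big(1,\frac1{1-2t}\Big),\qquad b(t)=(2\lambda-\kappa+t-t^2,\ \kappa-t).$$
Expanding gives
$$r(a(t),b(t'))=\lambda\Big(1-\frac{(t-t')^2}{E(t)}\Big).\tag{5}$$
We have $r(a(0),a(0))=1$ and $r(b(0),a(0))>4\lambda$. So there are closed discs $\mathcal A,\mathcal B\subset(0,3\lambda)^2$, centered at $a(0)$ and $b(0)$, with $r<\lambda$ on $\mathcal A\times\mathcal A$ and $r>3\lambda$ on $\mathcal B\times\mathcal A$.

At $(a(t),b(t))$, the gradients of $r$ in its first and second arguments are parallel to $(1,\mu_a(t))$ and $(1,\mu_b(t))$, respectively, where
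$$\mu_a(t)=\frac{(\kappa-t)(1-2t)^2}{2\lambda-\kappa+t-t^2},\qquad\mu_b(t)=1-2t.$$
These directions do not change if $a(t)$ is multiplied by a positive number. Both functions have a negative derivative at 0. Fix $\tau>0$ such that, on $[-\tau,\tau]$:

- the two curves stay in the interiors of their discs, and $0<E\le3\lambda$;
- $\mu_a$ and $\mu_b$ take values in $[0,2]$, and their derivatives are bounded away from zero.

Put $L=U/(3\lambda)$ and $N=\lfloor L^{1/3}\rfloor$. For a small constant $\eta$, the conclusion of Lemma 7 holds for both $\mu_a(t)$ and $\mu_b(t)$ on a subset of $[-\tau,\tau]$ of measure at least $\tau$. Let
$$\delta=\max\{4\sqrt\varepsilon,\,K/N^2\},\qquad\gamma=\frac{\delta^2}{6\lambda},$$
where $K$ is a large constant. A maximal $\delta$-separated subset $t_1,\dots,t_M$ of that set has $M\ge\tau/(2\delta)$, as required.

Use Lemma 7 to round $La(t_i)/(1+\gamma)$ to $a_i$ with $\mu=\mu_a(t_i)$, and to round $Lb(t_i)$ to $b_i$ with $\mu=\mu_b(t_i)$. After division by $L$, each displacement has length $O(N^{-2})$, and its inner product with the corresponding vector $(1,\mu)$ is $O(N^{-4})$. For small $\varepsilon_0$ and large $U$, we have $a_i/L\in\mathcal A$ and $b_i/L\in\mathcal B$. So all points lie in $[U]^2$. Property 1 follows, since $r$ is unchanged when both arguments are scaled by $L$.

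Let $\Delta=|t_i-t_j|$. At $(a(t_i)/(1+\gamma),b(t_j))$, the two gradients of $r$ are within $O(\Delta)$ of bounded multiples of $(1,\mu_a(t_i))$ and $(1,\mu_b(t_j))$. Taylor's formula and (5) give
$$r(a_i,b_j)=(1+\gamma)\lambda\Big(1-\frac{\Delta^2}{E(t_i)}\Big)+O(N^{-4}+\Delta N^{-2}).$$
The implied constant does not depend on $K$. For large $K$, the error is thus at most $\max\{\delta,\Delta\}^2/12$ in absolute value.

If $i=j$, we obtain $r(a_i,b_i)\ge\lambda+\delta^2/12>\lambda+\varepsilon$. If $i\ne j$, then $\Delta\ge\delta$ and
$$r(a_i,b_j)\le\lambda+\frac{\delta^2}6-\frac{\Delta^2}3+\frac{\Delta^2}{12}<\lambda.\qquad\square$$

### 4.2 Statement and proof of the bounds

**Theorem 3.** *Fix $\lambda>1$. Let $U$ be large and $0\le\varepsilon\le\varepsilon_0$.*

1. *Any algorithm that finds a $(\lambda+\varepsilon)$-PF solution whenever a $\lambda$-PF solution exists needs $\Omega(\min\{U^{2/3},\varepsilon^{-1/2}\})$ calls in the worst case. Deciding whether a $\lambda$-PF solution exists needs $\Omega(U^{2/3})$ calls. Both bounds hold for randomized algorithms with arbitrary scalarizations.*
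2. *A deterministic algorithm finds a $\lambda$-PF solution, or shows that none exists, with $O(U^{2/3})$ linear calls. Each call has at most three inequalities and no auxiliary variables.*

*Proof.* 1. We use a deletion argument. Let $\mathcal S_0$ consist of the points of Proposition 1, which are distinct by properties 1 and 2. Let $\mathcal S_i=\mathcal S_0\setminus\{b_i\}$. Then $\mathcal S_0$ has no $(\lambda+\varepsilon)$-PF solution. In $\mathcal S_i$, the point $a_i$ is $\lambda$-PF and is the only $(\lambda+\varepsilon)$-PF solution.

Fix the random bits of an algorithm that is limited to $T$ calls, and run it on $\mathcal S_0$. Unless $b_i$ is among the answers, its run on $\mathcal S_i$ is identical. A search algorithm therefore succeeds for at most $T+1$ indices $i$, and averaging over the random bits gives $T+1\ge2M/3$.

For the decision problem, take $\varepsilon=0$. The outputs on $\mathcal S_0$ and $\mathcal S_i$ must differ with probability at least $1/3$ for every $i$. Hence $T\ge M/3$.

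2. A convex polygon with vertices in $[U]^2$ has $O(U^{2/3})$ vertices [15]. Dichotomic search [16] finds the nondominated vertices of $\operatorname{conv}\mathcal S$ with $O(1)$ weighted sums per vertex. These vertices determine the set
$$\mathcal K=\{u>0:\ r(u,u')\le\lambda\text{ for all }u'\in\mathcal S\}.$$
It is convex, since each $r(\cdot,u')$ is convex on the positive quadrant. The $\lambda$-PF solutions are thus exactly the points of $\mathcal S$ in the lattice polygon $\operatorname{conv}(\mathcal K\cap[U]^2)$.

Cut this polygon into $O(U^{2/3})$ triangles. For each triangle, call the scalarization equal to 0 on it and to $-\infty$ elsewhere. A degenerate polygon needs at most one call, with equations and at most two inequalities. □

## 5 Conclusion

We have bounded the number of solver calls needed for proportional fairness when the feasible set is accessed through functions of two integer objectives. The logarithmic bound of [1] is optimal among all mixed-integer linear scalarizations with a bounded number of inequalities. For mixed-binary models, the number of calls can be reduced only in proportion to their size. For a fixed factor $\lambda>1$, no choice of scalarizations finds a $\lambda$-PF solution with $o(U^{2/3})$ calls in the worst case.

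Writing $P$ and $Q$ in binary turns each hard instance into one with linear objectives and $O(\log U)$ binary variables, so these restrictions alone do not help. The bounds do not apply to algorithms that inspect the original constraints or add constraints on individual decision variables. When more than $s/\log(s+1)$ general integer variables are allowed, our bounds for the PF solution differ by a factor $O(\log s)$, and we do not close this gap here. Future work could consider the same trade-off for a growing number of objectives.

## APPENDIX

**Proof of Lemma 1.** For each $u$ with $\varphi(u)$ finite, choose an optimal solution $\xi(u)$ of (1) with as many tight inequalities as possible. Let $\sigma(u)=f-A\xi(u)\in\mathbb R_+^s$ be its slack vector. It suffices to find classes on which
$$\sigma(u)=\sum_{i=1}^n\theta_i(u)g_i,\qquad\theta_i(u)\ge0,\tag{6}$$
with vectors $g_i\in\mathbb R^s_+$ that depend only on the class. Indeed, under the hypotheses of the lemma, $\sum_jc_j\xi(u_j)$ then satisfies the equations and the integrality conditions. It has nonnegative slacks, and its objective value is $\sum_jc_j\varphi(u_j)$.

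If $n=s$, take one class and let the $g_i$ be the unit vectors. Otherwise $n=k+3$. Group the points by their set of tight inequalities. There are at most $2^s$ groups, and the binary variables are constant within each group.

We show that the slack vectors of one group span a space of dimension at most $n$. Let $\bar z(u)$ denote the $k$ general integer variables of $\xi(u)$. Suppose that real numbers $e_u$, indexed by the group, satisfy
$$\sum_ue_u\,(1,u,\bar z(u))=0.$$
Then $d=\sum_ue_u\xi(u)$ changes only continuous variables. Moreover, $Bd=0$, and $Ad=-\sum_ue_u\sigma(u)$ vanishes on the tight rows. Any chosen solution in the group can therefore move slightly along both $d$ and $-d$, so optimality gives $c^\top d=0$. If $Ad\ne0$, moving in one of these directions until a new inequality becomes tight contradicts the choice of that solution. Thus $\sum_ue_u\sigma(u)=0$. Every linear dependence among the vectors $(1,u,\bar z(u))\in\mathbb R^n$ therefore also holds among the slack vectors, which proves the bound on the dimension.

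Finally, let $V\subseteq\mathbb R^s$ be a subspace of dimension at most $n$. We show by induction on $n$ that $V\cap\mathbb R_+^s$ is covered by at most $s^n$ cones, each generated by $n$ nonnegative vectors (possibly zero). This is clear if $V\cap\mathbb R_+^s=\{0\}$. Otherwise, fix a nonzero vector $g$ in this set. From any $\sigma\in V\cap\mathbb R_+^s$, subtract the largest multiple of $g$ that keeps it nonnegative. The remainder lies in one of the at most $s$ subspaces $V\cap\{\sigma_j=0\}$ with $g_j>0$. Each has dimension at most $n-1$, which completes the induction.

Assigning each point of a group to one such cone gives (6), with at most $2^ss^n$ classes. □

**Proof of Lemma 7.** Exclude the numbers $\mu$ for which $|q\mu-p|\le1/N$ for some integers $p$ and $1\le q\le\eta N$. Each $q$ excludes measure at most $4/N$ from $[0,2]$, so the total is at most $4\eta$.

For any other $\mu$, Dirichlet's approximation theorem gives coprime integers $p,q$ with $1\le q\le N$ and $|q\mu-p|\le1/N$. Necessarily $q>\eta N$. The form $qP+pQ$ takes every integer value on $\mathbb Z^2$. Hence a given point can be moved to an integer point by a vector with $|qd_1+pd_2|\le1$. After adding an integer multiple of $(p,-q)$, we also have $|d_2|\le q\le N$. Then
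$$|d_1+\mu d_2|\le\frac{|qd_1+pd_2|+|q\mu-p|\,|d_2|}{q}\le\frac2q<\frac2{\eta N}.\qquad\square$$
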